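\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\frenchspacing

\title{A short proof of the Hausdorff convergence rates \\ in adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morris, Murray and Stinson proved that minimizers of the adversarial risk with budget $\eps$ lie within local Hausdorff distance $O(\sqrt\eps)$ of a Lipschitz Bayes classifier, and within $O(\eps)$ of a regular one, for every norm and for both infinite and finite data. We obtain all four estimates by composing two elementary inequalities between masses of sets. The proof uses no openings or closings, no normal coordinates, no perimeter estimates and no averaging over radii. It also needs less data: up to logarithms, $\eps^{-d}$ and $\eps^{-2d}$ samples replace $\eps^{-3d/2}$ and $\eps^{-(2+\kappa)d}$.
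\end{abstract}

\maketitle

\section{Introduction}

In adversarial training \cite{madry}, a classifier is charged for a data point whenever some perturbation of size less than $\eps$ causes that point to be mislabeled. For two labels and the $0$--$1$ loss, a classifier is a set $A\subset\R^d$, and the problem reads
\[
\min_{A}\ \mathbb E_{(x,y)\sim\mu}\Big[\sup_{\tilde x\in B(x,\eps)}|\chi_A(\tilde x)-y|\Big],
\]
where $\mu$ is the law of the data and the ball is that of a norm $\sigma$. Robustness of this kind can conflict with accuracy \cite{tsipras}, so one wants to know how far a minimizer $A_\eps$ can be from the Bayes classifier $A_0$. For non-degenerate data, Morris, Murray and Stinson \cite[Theorems 2.3 and 2.7]{MMS} bounded the Hausdorff distance, localized to a compact set $K$, by
\begin{equation}\label{eq:intro}
d_{\mathcal H,K}(A_\eps,A_0)\lesssim
\begin{cases}
\sqrt\eps&\text{if $A_0$ has locally Lipschitz boundary},\\
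\eps&\text{if $A_0$ is moreover locally $\sigma$-regular},
\end{cases}
\end{equation}
and they proved the same bounds for empirical minimizers when the sample is large enough. In this note we give one short proof of all these statements. Along the way the finite data theorem improves: it requires fewer samples, and it extends to unbounded domains, as anticipated in \cite[Remark 2.9]{MMS}.

The setting goes back to Bungert, Garc\'ia Trillos and Murray \cite{BGM}, who interpreted the problem as a nonlocal perimeter regularization and proved that minimizers exist. Bungert and Stinson \cite{BS} found the $\Gamma$-limit of that perimeter. Hausdorff convergence, with the rate $\eps^{1/(d+2)}$, is due to Morris and Murray \cite{MM}. Rates for the excess risk, as opposed to the geometry of minimizers, are studied in \cite{ZPY}. We know of no earlier proof of \eqref{eq:intro} other than the one in \cite{MMS}.

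\medskip
\noindent\textbf{Outline of the strategy.}
Given a minimizer, let $U$ be the set of points that the adversary can have labeled $1$, and $P$ the set of points that it cannot have labeled $0$. Let $\rho_0,\rho_1$ be the distributions of the two classes. Around a point that is too far from $A_0$ we find concentric balls $B_s$ and a number $q<1$ such that
\[
\rho_0(U\cap B_s)\le\rho_1(P\cap B_{s+2\eps}),
\qquad
\rho_1(E)\le q\,\rho_0(E^t\cap B_{s-t})\quad(E\subset B_s,\ 0<t\le2\eps),
\]
where $E^t$ is the $t$-neighborhood of $E$. The first inequality expresses minimality. The second concerns only the densities. Since $P^{2\eps}\subset U$, together they say that $f(s)=\rho_0(U\cap B_s)$ satisfies $f(s)\le qf(s)$. Hence the open set $U\cap B_s$ is empty.

The second inequality holds for \emph{every} Borel set $E$, and this settles the finite data case too. If the sample is within transport distance $\delta$ of its law, we apply the inequality to a $\delta$-neighborhood of $P\cap B_{s+2\eps}$ and shorten $t$ by $4\delta$. The empirical version of $f$ then satisfies $f(s)\le qe^{2\delta}f(s+6\delta)$. Iteration pushes $f$ below the mass of one sample, so it vanishes again.

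The geometric ingredients are taken from \cite{MMS}. These are the deletion of a ball and the use of a homothety (Lemma 5.1 there), a small or large ball according to the regularity of $A_0$, an interior ball to complete the Hausdorff estimate, and, for finite data, the transport bound of \cite{GTS} and the choice of a sample near a midpoint. Iteration over concentric balls is the classical route to density estimates; see \cite{CDNV} for perimeters of the present type. The first inequality is the exchange property of a minimum vertex cover, a viewpoint found in \cite{YRWC} and, in transport form, in \cite{PJ}.

Our contribution is to separate the two inequalities and compose them as above. With infinite data, this removes the analysis of a farthest point of the eroded minimizer, the results on openings and closings needed to undo the erosion, and the separate treatment of the two rates. A direct argument in the appendix replaces the tubular neighborhood theorem. The larger saving is with finite data. We never estimate the difference between the empirical and the true mass of a set, so no boundary layer has to be measured. The volume inequality for parallel sets, the averaging over radii and both searches for a doubling radius \cite[Lemma 6.1, Propositions 6.2--6.4]{MMS} give way to the single display \eqref{eq:chain} and its iteration.

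\medskip
\noindent\textbf{Organization.}
Section \ref{sec:results} states the theorems and Section \ref{sec:prelim} proves the two inequalities. Sections \ref{sec:cont} and \ref{sec:emp} treat infinite and finite data. The appendix contains the facts we need about the shape of $A_0$. Beyond textbook analysis and Hoeffding's inequality, the proofs of the theorems quote only \cite[Theorem 1.1]{GTS}, and only for finite data.

\medskip
\noindent\textbf{Notation.}
We fix a norm $\sigma$ on $\R^d$ with dual norm $\sigma^\circ$. Distances $d(x,y)=\sigma(x-y)$ and open balls $B(x,r)$ refer to $\sigma$, and $d(x,\emptyset)=\infty$. For $t>0$ we write $E^t=\{x\in\R^d:d(x,E)<t\}$. This set is open, and $(E^t)^u=E^{t+u}$. Constants never depend on $\eps$, on the sample or its size, or on the choice of minimizer.

\section*{AI use declaration}
This note, including its proofs, was written by an AI system.

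\section{Main results}\label{sec:results}

Let $\Omega\subset\R^d$ be open and connected, and let $\mu$ be a probability measure on $\Omega\times\{0,1\}$. We write $\rho_i$ both for the measure $\mu(\,\cdot\times\{i\})$ and for its Lebesgue density. The Bayes classifier and its decision boundary are
\[
A_0=\{x\in\Omega:\rho_1(x)>\rho_0(x)\},\qquad \Gamma=\Omega\cap\partial A_0 .
\]
We always assume that $A_0$ has locally Lipschitz boundary in $\Omega$: near each point of $\Gamma$ it is, in suitable coordinates, the strict subgraph of a Lipschitz function. The remaining hypotheses follow \cite{MMS}.

\begin{definition}[Non-degeneracy]\label{def:nondeg}
The densities are \emph{non-degenerate} if they are continuous in $\Omega$ with $\rho_0+\rho_1>0$, they agree only on $\Gamma$, and for every compact $K\subset\Omega$ there are $\zeta,c>0$ such that on $K\cap\Gamma^\zeta$ both are Lipschitz and $|\rho_0-\rho_1|\ge c\,d(\cdot,\Gamma)$.
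\end{definition}

\begin{definition}[$\sigma$-regularity]\label{def:reg}
The set $A_0$ is \emph{locally $\sigma$-regular} if for every compact $K\subset\Omega$ there is a Lipschitz field $\xi:\Gamma\cap K\to\R^d$ such that $\sigma(\xi)=1$ and $\xi\cdot\mathbf n=\sigma^\circ(\mathbf n)$ hold $\mathcal H^{d-1}$-a.e., where $\mathbf n$ is the Euclidean outer normal of $A_0$.
\end{definition}

Accuracy is measured by
\[
d_{\mathcal H,K}(A,A_0)=\max\Big\{\sup_{x\in A\cap K}d(x,A_0),\ \sup_{x\in A_0\cap K}d(x,A)\Big\}.
\]

\subsection{Convergence for the continuum problem}
Here $\Omega=\R^d$, and the adversarial risk of a Borel set $A$ is
\begin{equation}\label{eq:risk}
\rho_0(A^\eps)+\rho_1\big((\R^d\setminus A)^\eps\big).
\end{equation}

\begin{theorem}[{\cite[Theorem 2.3]{MMS}}]\label{thm:cont}
Let the densities be non-degenerate and let $K\subset\R^d$ be compact. There are $C,\eps_0>0$ such that, for $0<\eps\le\eps_0$, every minimizer $A_\eps$ of \eqref{eq:risk} satisfies:
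\begin{enumerate}
\item \emph{(Low regularity).} $d_{\mathcal H,K}(A_\eps,A_0)\le C\sqrt\eps$.
\item \emph{(High regularity).} If $A_0$ is locally $\sigma$-regular, then $d_{\mathcal H,K}(A_\eps,A_0)\le C\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}[Two conventions]\label{rem:conv}
The requirement that $\rho_0\ne\rho_1$ off $\Gamma$ is not displayed in \cite[Definition 2.1]{MMS}, but it is assumed there through the positivity of the constant $\gamma$ in Remark 2.5 and Proposition 5.2. It cannot simply be dropped: if $\rho_0\equiv\rho_1$, then $A_0=\emptyset$ while $\R^d$ is a minimizer.

Also, \cite{MMS} passes from small $\eps$ to all $\eps\in(0,1]$ by treating the distance as bounded by $\operatorname{diam}K$. If distances are truncated at a fixed level, both of our theorems extend to $(0,1]$ in the same way, by enlarging $C$. Without truncation a restriction on $\eps$ is necessary; see Example \ref{ex:empty}.
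\end{remark}

\subsection{Convergence for the empirical problem}
Let $d\ge2$ and $n\ge2$, and draw $(x_j,y_j)_{j\le n}$ independently from $\mu$. Put $X_n=\{x_1,\dots,x_n\}$ and $\nu_i=\frac1n\sum_{j:\,y_j=i}\delta_{x_j}$. The empirical risk of $\mathcal A\subset X_n$ is
\begin{equation}\label{eq:emprisk}
\nu_0(\mathcal A^\eps)+\nu_1\big((X_n\setminus\mathcal A)^\eps\big).
\end{equation}
The relevant length scale of the sample is
\[
\eta=\eta(n)=\begin{cases}(\log n)^{3/4}\,n^{-1/2}&\text{if }d=2,\\ (\log n)^{1/d}\,n^{-1/d}&\text{if }d\ge3.\end{cases}
\]

\begin{theorem}\label{thm:emp}
Let the densities be non-degenerate and positive in $\Omega$, let $K\subset\Omega$ be compact, and let $\alpha>2$. There are $C,\eps_0>0$ such that, with probability $1-O(n^{-\alpha/2})$, the following holds for all $0<\eps\le\eps_0$ and all minimizers $\mathcal A_\eps$ of \eqref{eq:emprisk}:
\begin{enumerate}
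\item \emph{(Low regularity).} If $\eta\log n\le\eps$, then $d_{\mathcal H,K}(\mathcal A_\eps,A_0)\le C\sqrt\eps$.
\item \emph{(High regularity).} If $A_0$ is locally $\sigma$-regular and $\eta\log n\le\eps^2$, then $d_{\mathcal H,K}(\mathcal A_\eps,A_0)\le C\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}[Sample size]
Theorem 2.7 of \cite{MMS} takes $\Omega$ bounded and Lipschitz, and assumes $\eta<c_0\eps^{3/2}$ in (1) and $\eta<c_\kappa\eps^{2+\kappa}$ in (2), where $\kappa>0$ and the constants are small. For each $\theta\in(0,1)$ we have $\eta\log n\le C_\theta\eta^\theta$. The choices $\theta=2/3$ and $\theta=2/(2+\kappa)$ show that those assumptions imply ours.
\end{remark}

\section{Preliminaries: two inequalities}\label{sec:prelim}

Fix compact sets $K_1,K_2\subset\Omega$ with $K\subset\operatorname{int}K_1$ and $K_1\subset\operatorname{int}K_2$. Let $\eps\le1$, and set
\[
\ell=\sqrt\eps\quad\text{in the low regularity case},\qquad \ell=\eps\quad\text{in the high regularity case}.
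\]
Let $(X,m_0,m_1)$ stand for $(\R^d,\rho_0,\rho_1)$ or $(X_n,\nu_0,\nu_1)$. To a minimizer $A\subset X$ of the corresponding risk we attach
\[
U=A^\eps,\qquad P=\R^d\setminus(X\setminus A)^\eps=\{p\in\R^d:X\cap B(p,\eps)\subset A\}.
\]
Exchanging the labels replaces $A$ by $X\setminus A$, the set $A_0$ by $\widetilde A_0=\Omega\setminus\overline{A_0}$, and $\xi$ by $-\xi$. It preserves all hypotheses, and we choose our constants to work for both labelings.

\subsection{The minimality inequality}

\begin{lemma}\label{lem:min}
For every Borel set $S\subset\R^d$ we have $m_0(U\cap S)\le m_1(P\cap S^{2\eps})$.
\end{lemma}

\begin{proof}
The set $A'=A\setminus S^\eps$ satisfies $(A')^\eps\subset U\setminus S$ and $(X\setminus A')^\eps\subset(X\setminus A)^\eps\cup S^{2\eps}$. Passing from $A$ to $A'$ therefore lowers the first term of the risk by at least $m_0(U\cap S)$ and raises the second by at most $m_1(P\cap S^{2\eps})$.
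\end{proof}

\subsection{The expansion inequality}
The shape of $A_0$ enters only through two ball conditions, which are verified in the appendix. The first is standard for Lipschitz sets. The second can also be read off from the normal coordinates of \cite{BNP}.

\begin{lemma}\label{lem:balls}
There are $\Lambda\ge1$ and $r_0>0$ such that for $0<r\le r_0$:
\begin{enumerate}
\item[(a)] for every $x\in K_1\cap A_0$ there is $z$ with $d(x,z)\le\Lambda r$ and $B(z,r)\subset A_0$;
\item[(b)] if $A_0$ is locally $\sigma$-regular, then for every $x\in K_1\setminus A_0$ there is $z$ with $d(x,z)\le r$ and $d(z,A_0)\ge r+d(x,A_0)/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:exp}
There are $\beta,L_0>0$ and $M_0\ge3$ with the following property. Let $M_0\ell\le L\le L_0$, and let $x\in K_1$ satisfy $d(x,A_0)\ge4\Lambda L$. Then there are concentric balls $B_s=B(z,s)$ and a radius $R$ such that
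\[
B(x,L)\subset B_R,\qquad B_{R+2L}\subset K_2\cap\{\rho_0>\rho_1\},
\]
and, for all $s\in[R,R+2L]$, all $t\in(0,2\eps]$ and all Borel sets $E\subset B_s$,
\begin{equation}\label{eq:exp}
\rho_1(E)\le e^{-\beta L}\rho_0(E^t\cap B_{s-t}).
\end{equation}
\end{proposition}

\begin{proof}
Let $H=\max_{K_2}(\rho_0+\rho_1)$. Non-degeneracy gives $a,b>0$ such that
\begin{equation}\label{eq:dens}
\rho_0(y)-\rho_1(w)\ge a\min\{d(y,A_0),1\}-b\,d(y,w)\qquad\text{for }y\in K_2\setminus A_0,\ w\in K_2 .
\end{equation}
Indeed, by enlarging $b$ we need only consider small $d(y,w)$. If $y\in\Gamma^{\zeta/2}$, then \eqref{eq:dens} follows from the two bounds on $K_2\cap\Gamma^\zeta$ in Definition \ref{def:nondeg}. The remaining points $y$ form a compact set on which $\rho_0-\rho_1>0$, and there uniform continuity of $\rho_1$ suffices.

Choose $\tau\in(0,1]$ with $K_1^\tau\subset K_2$, and let $L_0=\tau/6$. In the low regularity case put $r=0$ and $z=x$. In the high regularity case put $r=\min\{r_0,\tau/4\}$ and take $z$ from Lemma \ref{lem:balls}(b). In both cases $d(x,z)\le r$ and $d(z,A_0)\ge r+4L$. With $R=r+L\le1$, the two inclusions follow, and $d(\cdot,A_0)\ge L$ on $B_{R+2L}$. Moreover $RL\ge M_0^2\eps$ in the first case and $RL\ge rM_0\eps$ in the second. For large $M_0$ we therefore have
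\begin{equation}\label{eq:scale}
2(b+dH)\,\frac{\eps}{R}\le\frac{aL}2 .
\end{equation}

Since $t\le2\eps<L\le s$, the homothety $N(w)=w+\frac ts(z-w)$ maps $B_s$ onto $B_{s-t}$, and it moves each point of $B_s$ by less than $t$. Thus $N(E)\subset E^t\cap B_{s-t}$. Its Jacobian $J=(1-t/s)^d$ lies between $1-2d\eps/R$ and $1$. For $w\in B_s$, \eqref{eq:dens} and \eqref{eq:scale} give
\[
J\rho_0(N(w))-\rho_1(w)\ \ge\ aL-2b\eps-2dH\frac{\eps}{R}\ \ge\ \frac{aL}2\ \ge\ \frac{aL}{2H}\,J\rho_0(N(w)).
\]
So $\rho_1(w)\le e^{-\beta L}J\rho_0(N(w))$ with $\beta=a/(2H)$. Integrating over $E$ proves \eqref{eq:exp}.
\end{proof}

\subsection{Reduction to a one-sided bound}

\begin{lemma}\label{lem:haus}
Let $D>0$ be sufficiently small. If $A\subset X$, $K_1\subset X^D$, and
\[
A\cap K_1\subset A_0^D,\qquad (X\setminus A)\cap K_1\subset\widetilde A_0^D,
\]
then $d_{\mathcal H,K}(A,A_0)\le(2\Lambda+1)D$.
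\end{lemma}

\begin{proof}
Points of $A\cap K$ are within $D$ of $A_0$ by assumption. For $x\in A_0\cap K$, Lemma \ref{lem:balls}(a) gives a ball $B(z,2D)\subset A_0$ with $d(x,z)\le2\Lambda D$. As $D$ is small, $B(z,D)$ lies in $K_1$, so it contains a point of $X$. This point is not in $\widetilde A_0^D$, so it belongs to $A$.
\end{proof}

\section{The continuum problem}\label{sec:cont}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
If $p\in P$ and $d(p,y)<2\eps$, then the midpoint of $p$ and $y$ lies in $A_\eps$, so $y\in U$. Hence $P^{2\eps}\subset U$.

Let $L=M_0\ell$ and $D=4\Lambda L$, with $\eps$ small. Given $x\in K_1$ with $d(x,A_0)\ge D$, take the balls of Proposition \ref{prop:exp}. By Lemma \ref{lem:min}, and by \eqref{eq:exp} with $s=R+2\eps$ and $t=2\eps$,
\[
\rho_0(U\cap B_R)\ \le\ \rho_1(P\cap B_{R+2\eps})\ \le\ e^{-\beta L}\rho_0(P^{2\eps}\cap B_R)\ \le\ e^{-\beta L}\rho_0(U\cap B_R).
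\]
So $\rho_0(U\cap B_R)=0$. The set $U\cap B_R$ is open and $\rho_0>0$ on it, so it is empty. In particular $x\notin A_\eps$.

This proves $A_\eps\cap K_1\subset A_0^D$. Exchanging the labels gives $K_1\setminus A_\eps\subset\widetilde A_0^D$, and Lemma \ref{lem:haus} yields $d_{\mathcal H,K}(A_\eps,A_0)\le C\ell$, which is both (1) and (2).
\end{proof}

\begin{example}\label{ex:empty}
Let $G$ be the standard Gaussian density, let $\sigma(v)=1$, and put $\rho_0=\frac23G$ and $\rho_1=\frac13G(\cdot-v)$. These densities are non-degenerate and $A_0$ is a half-space. For $\eps>1/2$ we have $P-v\subset P^{2\eps}\subset U$, so Lemma \ref{lem:min} with $S=\R^d$ gives $\rho_0(U)\le\rho_1(P)=\frac12\rho_0(P-v)\le\frac12\rho_0(U)$. Thus $A_\eps=\emptyset$, and $d_{\mathcal H,K}(A_\eps,A_0)=\infty$ whenever $K$ meets $A_0$.
\end{example}

\section{The empirical problem}\label{sec:emp}

\subsection{Probabilistic setting}
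We use the following theorem of Garc\'ia Trillos and Slep\v cev.

\begin{theorem}[{\cite[Theorem 1.1]{GTS}}]\label{thm:GTS}
Let $W\subset\R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary. Let $\hat\rho$ be a probability measure on $W$ whose density is bounded above and below by positive constants, and let $\hat\nu$ be the empirical measure of $k$ independent samples from $\hat\rho$. For each $\alpha>2$ there is $C$ such that, with probability $1-O(k^{-\alpha/2})$, the $\infty$-Wasserstein distance between $\hat\rho$ and $\hat\nu$ is at most $C\eta(k)$.
\end{theorem}

\begin{lemma}\label{lem:prob}
There is $C_*>0$ such that, with $\delta=C_*\eta$ and with probability $1-O(n^{-\alpha/2})$,
\begin{equation}\label{eq:close}
\nu_i(E)\le e^\delta\rho_i(E^\delta),\qquad \rho_i(E)\le e^\delta\nu_i(E^\delta),\qquad \nu_i(B(y,\delta))>0
\end{equation}
for $i=0,1$, all Borel sets $E\subset K_2$ and all $y\in K_2$.
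\end{lemma}

\begin{proof}
Since $\Omega$ is connected, there is a smooth connected open set $W$ with $K_2\subset W\subset\subset\Omega$. On $W$ both densities are bounded above and away from zero. Let $p_i=\rho_i(W)$ and $n_i=n\nu_i(W)$. By Hoeffding's inequality, $|n_i/n-p_i|\le\eta$ outside an event of probability $2e^{-2n\eta^2}=O(n^{-\alpha/2})$. For large $n$ and $C_*$ this implies
\[
e^{-\delta}\le\frac{n_i}{np_i}\le e^\delta,\qquad n_i\ge\frac{p_in}2,\qquad \eta(n_i)\le C\eta .
\]
Condition on the set of indices of the samples that lie in $W$ and have label $i$. These samples are then independent with law $\hat\rho_i=\rho_i|_W/p_i$, and their empirical measure is $\hat\nu_i=(n/n_i)\nu_i|_W$. By Theorem \ref{thm:GTS}, if $C_*$ is large, then with probability $1-O(n^{-\alpha/2})$ some coupling of $\hat\rho_i$ and $\hat\nu_i$ moves mass by less than $\delta/2$. Consequently
\[
\hat\nu_i(E)\le\hat\rho_i(E^\delta),\qquad \hat\rho_i(E)\le\hat\nu_i(E^\delta),\qquad \hat\nu_i(B(y,\delta))\ge\hat\rho_i(B(y,\delta/2))>0 .
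\]
Undoing the normalizations gives \eqref{eq:close}.
\end{proof}

\subsection{Convergence in both regularity settings}

\begin{proof}[Proof of Theorem \ref{thm:emp}]
We work on the event \eqref{eq:close}. Fix $M\ge M_0$ with $\beta M^2\ge24C_*$, and let $L=M\ell\ge3\eps$ and $D=4\Lambda L$, with $\eps$ small. In both parts of the theorem the hypothesis on $n$ reads $\eta\log n\le\ell^2$, so
\begin{equation}\label{eq:delta}
\delta\le\frac{C_*\ell^2}{\log n}\le\frac{C_*\eps}{\log n}.
\end{equation}
Hence $\delta\le\eps/4$ and $\delta\le\beta L/4$ once $n$ exceeds a constant. Smaller $n$ are absorbed in the term $O(n^{-\alpha/2})$.

Given $x\in K_1$ with $d(x,A_0)\ge D$, take the balls of Proposition \ref{prop:exp} and put $f(s)=\nu_0(U\cap B_s)$.

\emph{Step 1 (Growth).} For $s\in[R,R+L]$ define
\[
E=P\cap B_{s+2\eps},\qquad F=E^{2\eps-3\delta}\cap B_{s+5\delta}.
\]
Both $E^\delta$ and $F^\delta$ lie in $B_{s+2\eps+\delta}\subset B_{R+2L}\subset K_2$. We claim that $F^\delta\subset U\cap B_{s+6\delta}$. A point $y\in F^\delta$ lies in $B_{s+6\delta}$, and $d(y,p)<2\eps-2\delta$ for some $p\in E$. The midpoint of $y$ and $p$ lies in $B_{R+2L}$, so by \eqref{eq:close} some sample $x_j$ is at distance less than $\delta$ from it. Then $d(x_j,p)<\eps$, which forces $x_j\in\mathcal A_\eps$, and $d(x_j,y)<\eps$, which gives $y\in U$.

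Now apply in turn Lemma \ref{lem:min}, the first bound in \eqref{eq:close}, inequality \eqref{eq:exp} for $E^\delta\subset B_{s+2\eps+\delta}$ with $t=2\eps-4\delta$, the second bound in \eqref{eq:close}, and the claim:
\begin{equation}\label{eq:chain}
f(s)\le\nu_1(E)\le e^{\delta}\rho_1(E^\delta)\le e^{\delta-\beta L}\rho_0(F)\le e^{2\delta-\beta L}\nu_0(F^\delta)\le e^{-\beta L/2}f(s+6\delta).
\end{equation}

\emph{Step 2 (Iteration).} Use \eqref{eq:chain} at $s=R+6k\delta$ for $k=0,\dots,\lfloor L/(6\delta)\rfloor$. Since $f\le1$, we find from \eqref{eq:delta} and the choice of $M$ that
\[
f(R)\le\exp\Big(-\frac{\beta L^2}{12\delta}\Big)\le\exp\Big(-\frac{\beta M^2}{12C_*}\log n\Big)\le\frac1{n^{2}}.
\]
As $nf(R)$ is an integer, $f(R)=0$. If $x$ belonged to $\mathcal A_\eps$, then $U\cap B_R$ would contain $B(x,\delta)$, which has positive $\nu_0$-mass by \eqref{eq:close}. So $x\notin\mathcal A_\eps$.

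Thus $\mathcal A_\eps\cap K_1\subset A_0^D$, and exchanging the labels gives $(X_n\setminus\mathcal A_\eps)\cap K_1\subset\widetilde A_0^D$. Finally $K_1\subset X_n^\delta\subset X_n^D$ by \eqref{eq:close}, so Lemma \ref{lem:haus} yields $d_{\mathcal H,K}(\mathcal A_\eps,A_0)\le C\ell$.
\end{proof}

\appendix

\section{The ball conditions}

\begin{proof}[Proof of Lemma \ref{lem:balls}]
By compactness it suffices to find $\Lambda$ and $r_0$ that work for all $x$ near a given point $p\in\Omega$. If $p\notin\Gamma$, take $z=x$, $\Lambda=2$ and $r_0$ small.

Let $p\in\Gamma$. In a neighborhood $V$ of $p$ and in suitable coordinates, $A_0=\{h<0\}$, where $h(y)$ is a positive multiple of $y_d-\varphi(y_1,\dots,y_{d-1})$ and $\varphi$ is Lipschitz. Choose the multiple so that $h$ is $1$-Lipschitz for $\sigma$. Let $\mathbf e$ be the vertical vector with $h(y+t\mathbf e)=h(y)+t$, and put $\Lambda=\sigma(\mathbf e)\ge1$. All points and balls below lie in $V$ if $x$ is near $p$ and $r$ is small.

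(a) For $x\in A_0$ take $z=x-r\mathbf e$. Then $h(z)<-r$, so $h<0$ on $B(z,r)$.

(b) Shrink $V$ and extend $\xi$ to it by $\xi(y)=\xi(y-h(y)\mathbf e)$. The extension is Lipschitz for $\sigma$, say with constant $\lambda$, and $\sigma(\xi)=1$ everywhere by continuity. Since $\nabla h$ is constant on vertical lines and points along the outer normal, Definition \ref{def:reg} gives
\[
\nabla h\cdot\xi=\sigma^\circ(\nabla h)\le1\qquad\text{a.e. in }V.
\]
Let $x\notin A_0$ and $r\lambda\le1/2$. Put $z=x+r\xi(x)$ and $Q=\overline{B(z,r)}$. We claim that $h\ge h(x)$ on $Q$.

For $\theta>0$, let $w$ minimize $h+\theta\,d(\cdot,x)$ over $Q$. The point $w'=z-r\xi(w)$ lies in $Q$, and $d(w',x)=r\sigma(\xi(x)-\xi(w))\le d(w,x)/2$. For a.e. $y\in V$,
\[
\nabla h(y)\cdot(w'-w)=\big[\nabla h(y)\cdot(z-w)-r\sigma^\circ(\nabla h(y))\big]+r\nabla h(y)\cdot\big(\xi(y)-\xi(w)\big)\le\tfrac12d(y,w),
\]
because $\sigma(z-w)\le r$ makes the bracket nonpositive. Integrate this along almost every segment parallel to $w'-w$ and use the continuity of $h$. For $t\in[0,1]$, the point $w_t=(1-t)w+tw'\in Q$ then satisfies
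\[
h(w_t)\le h(w)+\tfrac14t^2d(w,w'),\qquad d(w_t,x)\le\big(1-\tfrac t2\big)d(w,x),
\]
the second bound by convexity of $\sigma$. For small $t$ this contradicts the choice of $w$, unless $w=x$. Hence $h+\theta\,d(\cdot,x)\ge h(x)$ on $Q$, and letting $\theta\to0$ proves the claim.

Since $h$ is $1$-Lipschitz, it follows that $h\ge0$ on $B(z,r+h(x))$, so $d(z,A_0)\ge r+h(x)$. Finally $d(x,A_0)\le\Lambda h(x)$, because $x-h(x)\mathbf e\in\Gamma$.
\end{proof}

\end{document}
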